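# Payoff-based Generalized Nash Equilibrium Learning from One Bit of Feasibility Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning of the variational generalized Nash equilibrium (v-GNE) in strongly monotone games whose shared constraint is an unknown convex body. If the joint action is feasible, each player observes her own cost. Otherwise, the players learn only that it was infeasible. Existing payoff-based methods need the values of the constraint functions and a common multiplier. Their best rate is $O(1/t^{4/7})$, for linear constraints and exact payoffs. We show that neither constraint values nor multipliers are needed. The players add independent Gaussian noise to their gradient steps and redraw it whenever the joint action is infeasible. The played actions then converge to the v-GNE at the rate $O(1/t)$ under exact payoffs, and at the minimax rate $O(1/\sqrt t)$ under noisy payoffs. For a suitable sampling variance, the complexity is polynomial in the dimension and in the aspect ratio of the body.

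## I. Introduction

In a generalized Nash equilibrium (GNE) problem with shared constraints, players minimize their own costs over a joint feasible set [4]. Such a game often has a continuum of equilibria. The variational GNE (v-GNE) is distinguished by the fact that all players face the same shadow prices [5]. Payoff-based learning asks whether, and how fast, players can find this equilibrium by observing only the outcomes of their actions.

The answer depends on what an outcome reveals about the constraints. An operator may reject an insecure schedule without disclosing its network model. A shared resource may fail without reporting the size of the overload. In such cases the players have no constraint function to which a multiplier could be attached. It is then unclear whether they can settle on common prices that nobody computes.

Earlier payoff-based methods reveal the constraint values and use them to update a common multiplier. Convergence in potential games was shown in [3]. Tatarenko and Kamgarpour [1] obtained the first rate, $O(1/t^{4/7})$ in mean squared distance, for strongly monotone games with linear constraints and exact two-point feedback. Their extension [2] to compact local action sets gives exponents arbitrarily close to $1/4$ and $1/2$ under one- and two-point feedback, with improvements for an interior v-GNE. For games *without* coupling constraints, the corresponding rates are $O(1/\sqrt t)$ and $O(1/t)$ [7], [8]. The recent methods [9], [10] treat nonlinear constraints without multipliers, but use gradients of the costs and constraints.

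Binary feedback has been studied in more special settings. The work [11] uses a one-bit capacity signal to divide a single resource among agents with separable costs, in the sense of long-run averages. Optimization with a membership oracle [12] and Langevin dynamics with rejection at the boundary [13] concern a single objective. We know of no earlier convergence result for v-GNE learning on a general convex set from feasibility bits and payoffs alone.

We analyze the following rule: take a noisy gradient step, and if the joint action is vetoed, redraw the noise. Our results are as follows.

1. The played actions converge to the v-GNE at the rate $O(1/t)$ under exact payoffs and $O(1/\sqrt t)$ under noisy payoffs (Theorem 1). Here $t$ counts all rounds, vetoed or not. The second rate is optimal even for one player who knows the constraint (Proposition 1).
2. Near a corner of the feasible set, one step can require exponentially many redraws. Nevertheless, a polynomial ratio between noise and step length makes the expected number of vetoes in every step smaller than any given $\theta>0$, even if the steps are chosen adversarially (Theorem 2). This gives polynomial complexity (Corollary 1).
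3. With a Tikhonov term, the rule also converges in merely monotone games (Corollary 2).

Unlike [1], we assume a bounded feasible set and a strictly feasible starting point.

Several of our tools come from sampling theory. Without the gradient step, the rule is a Gaussian version of the speedy walk of [14]. The analogy between a conditioned Gaussian and a projection underlies proximal sampling [15], [16]. In [14] and [16], rejections are controlled by a warm start relative to a known stationary law. No such law is available in a game. We use instead a discrete version of the reverse log-Sobolev argument of [17].

### A. Notations

We write $[N]=\{1,\dots,N\}$ and use superscripts for the players' blocks. The closed Euclidean ball with center $x$ and radius $r$ is $\mathbb B(x,r)$. The symbol $\xi$ denotes a standard Gaussian vector, and $\varphi_\sigma$ is the density of $\sigma\xi$. Logarithms are natural. Constants in $O(\cdot)$ may depend on the game and the algorithm's parameters unless stated otherwise.

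## II. Game Settings

Player $i\in[N]$ chooses $a^i\in\mathbb R^{d_i}$ and has the cost $J^i(a)$, where $a=[a^1,\dots,a^N]\in\mathbb R^D$ and $D=\sum_i d_i$. The set $C\subset\mathbb R^D$ collects all local and shared constraints.

**Assumption 1.** The set $C$ is closed and convex, and $\mathbb B(a_0,r)\subseteq C\subseteq\mathbb B(a_0,R)$ for some $a_0$ and $r>0$. We write $\kappa=R/r$.

**Assumption 2.** Each $J^i$ is continuously differentiable near $C$, convex in $a^i$, and $L_0$-Lipschitz on $C$. The pseudo-gradient $M=[\nabla_{a^1}J^1,\dots,\nabla_{a^N}J^N]$ is $L$-Lipschitz on $C$.

**Definition 1.** A point $a^*\in C$ is a *GNE* if no player can lower her cost by a unilateral change that keeps the joint action in $C$. It is a *v-GNE* if $\langle M(a^*),a-a^*\rangle\ge0$ for all $a\in C$.

**Assumption 3.** For some $\nu>0$ and all $a,a'\in C$, we have $\langle M(a)-M(a'),a-a'\rangle\ge\nu\|a-a'\|^2$.

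Under these assumptions the v-GNE $a^*$ exists, is unique, and is a GNE [4], [20]. Moreover,
$$\langle M(a),a-a^*\rangle\ge\nu\|a-a^*\|^2\quad\text{for all }a\in C.\tag{1}$$

### A. Conditioning in place of projection

The players cannot project onto $C$. They can, however, sample from $\mathcal N_C(y,\sigma)$, the law of $y+\sigma\xi$ conditioned to lie in $C$. To do so, each redraws her own block of $\xi$ until the joint action is feasible. For $y\in\mathbb R^D$, let
$$p_\sigma(y)=\Pr\{y+\sigma\xi\in C\},\qquad P_\sigma g(y)=\frac1{p_\sigma(y)}\int_C g(x)\varphi_\sigma(x-y)\,dx .$$
Conditioning satisfies the basic inequality of the Euclidean projection, up to an error that does not depend on $C$.

**Lemma 1.** If $Y\sim\mathcal N_C(y,\sigma)$ and $z\in C$, then
$$\mathrm E\|Y-z\|^2\le\|y-z\|^2+2D\sigma^2 .$$

The next lemma describes the effect of changing the variance or the center.

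**Lemma 2.** Let $x\in C$, $y,v\in\mathbb R^D$, $0<\sigma'\le\sigma$, $q\ge1$, $\alpha=1+1/q$, and $g\ge0$. Then:

1. $p_{\sigma'}(x)\ge p_\sigma(x)$ and $P_{\sigma'}g(x)\le(\sigma/\sigma')^DP_\sigma g(x)$;
2. $p_\sigma(x)\ge(5\kappa)^{-D}$ if $\sigma\le R/\sqrt D$;
3. $1/p_\sigma(y+v)\le p_\sigma(y)^{-\alpha}\,e^{q\|v\|^2/\sigma^2}$;
4. $P_\sigma(g^{1/\alpha})(y+v)\le(P_\sigma g(y))^{1/\alpha}\,e^{q\|v\|^2/\sigma^2}$.

Both lemmas are proved in Appendix A.

### B. Conditioned walk properties

A sample from $\mathcal N_C(x,\sigma)$ costs $1/p_\sigma(x)$ rounds on average. At a vertex of a cube this is at least $2^D$, so the exponential in assertion 2 cannot be avoided pointwise. We show that the walk with kernel $P_\sigma$ rarely visits such points. The reason is that its density becomes flat, up to the boundary of $C$.

**Lemma 3.** Let $f$ be smooth and positive on $\mathbb R^D$ with $f\le H$ on $C$. For $n\ge1$, the function $h=P_\sigma^nf$ satisfies
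$$\|\nabla h\|^2\le\frac{2}{n\sigma^2}\,h^2\log\frac Hh .$$

**Lemma 4.** Let $\sigma\le R/\sqrt D$ and $q\ge D\log(5\kappa)$. For every $x\in C$ and $n\ge1$, the number $Z=P_\sigma^{n+1}(1/p_\sigma)(x)$ satisfies
$$1-\frac1Z\le\kappa\sqrt{\frac{8q+2D\log n}{n}}+\frac{\sigma D}{2r}.$$

The proofs are in Appendix B. Thus, for small $\sigma$ and any starting point, the expected cost of a step is close to one round after polynomially many steps.

## III. Payoff-based Learning Algorithm

In round $t$, each player submits an action $a^i(t)$. If $a(t)\notin C$, the round is *vetoed*: every player learns this fact and nothing else. Otherwise, player $i$ observes $\hat J^i=J^i(a(t))+\zeta^i(t)$. Nobody observes another player's action or cost.

**Assumption 4.** There is $s\ge0$ such that, conditionally on the past and the current draws of the players, $\mathrm E\,e^{\lambda\zeta^i(t)}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$.

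The case $s=0$ corresponds to exact payoffs. Player $i$ knows her block $a_0^i$ and the common parameter sequences below. Each new random draw of a player is independent of the past and of the other players' draws.

*1) Algorithm iterates.* The algorithm runs in steps $k=k_0,k_0+1,\dots$, starting from $\mu(k_0)=a_0$. A step begins with a *probing phase*, in which player $i$ computes an estimate $m^i(k)$ of $M^i(\mu(k))$. In the *moving phase* that follows, she submits
$$a^i(t)=\mu^i(k)-\gamma_km^i(k)+\sigma_k\xi^i(t),\tag{2}$$
with a fresh $\xi^i(t)$ in every round, until a round is not vetoed. Her action in that round becomes $\mu^i(k+1)$. Hence all iterates are feasible and, given the probing phase,
$$\mu(k+1)\sim\mathcal N_C\big(\mu(k)-\gamma_km(k),\,\sigma_k\big).$$

*2) Action choice and gradient estimations.* We use spherical sampling with the feasibility adjustment of [6]. Let
$$\rho_k=\frac1{\sqrt k},\qquad\delta_k=\frac{\rho_kr}{\sqrt D},\qquad b_k=1+\lfloor\tau k\rfloor,\qquad\tau=\frac{s^2}{L_0^2r^2}.$$
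Player $i$ sets $c^i=(1-\rho_k)\mu^i(k)+\rho_ka_0^i$. For each $j\in[b_k]$, she draws $u_j^i$ uniformly from the sphere of radius $\sqrt{d_i}$ in $\mathbb R^{d_i}$. She plays $c^i\pm\delta_ku_j^i$ in two consecutive rounds and observes $\hat J^i_{j,\pm}$. Her estimate is
$$m^i(k)=\frac1{b_k}\sum_{j=1}^{b_k}\frac{\hat J^i_{j,+}-\hat J^i_{j,-}}{2\delta_k}\,u_j^i.\tag{3}$$
Every joint probe is a convex combination of $\mu(k)$ and a point of $\mathbb B(a_0,r)$, so it is never vetoed.

*3) Properties of the gradient estimators.* Let $\mathcal F_k$ be the $\sigma$-algebra generated by all draws and observations before step $k$. Put $G=2L_0D$ and $\beta=L(R+r\sqrt N)$.

**Lemma 5.** Under Assumptions 1, 2 and 4,
$$\big\|\mathrm E\{m(k)|\mathcal F_k\}-M(\mu(k))\big\|\le\frac{\beta}{\sqrt k},\qquad\mathrm E\big\{e^{\|m(k)\|^2/G^2}\big|\mathcal F_k\big\}\le e .$$
In particular, $\mathrm E\{\|m(k)\|^2|\mathcal F_k\}\le G^2$.

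The proof is in Appendix C.

**Remark 1.** Players with agreed identities could, in principle, provoke vetoes in order to exchange messages and simulate a central solver. Algorithm (2)–(3) uses no such encoding. All players follow the same rule, and player $i$ stores $O(d_i)$ numbers.

## IV. Main Result

We first establish the convergence rate, which needs only the crude bounds of Lemma 2. We then use Lemma 4 to obtain polynomial complexity.

**Theorem 1.** Let Assumptions 1–4 hold. Choose $k_0\ge2$, $\omega\ge2$, and
$$\gamma_k=\frac2{\nu k},\qquad\sigma_k=\omega G\gamma_k .$$
Then $\mu(k)\to a^*$ almost surely, and
$$\mathrm E\|\mu(k)-a^*\|^2\le\frac A{k-1}+\frac{R^2k_0^2}{k^2},\qquad A=\frac{2\beta^2+4G^2(1+2D\omega^2)}{\nu^2}.\tag{4}$$
Moreover, the action submitted in round $t$ satisfies
$$\mathrm E\|a(t)-a^*\|^2=\begin{cases}O(1/t),&s=0,\\ O(1/\sqrt t),&s>0.\end{cases}$$
If $s>0$, the expected number of vetoes in the first $t$ rounds is $O(\sqrt t)$.

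*Proof.* **Step 1. Convergence of the iterates.** Let $\Delta_k=\|\mu(k)-a^*\|^2$. By Lemma 1 with $z=a^*$, Lemma 5, and (1),
$$\begin{aligned}\mathrm E\{\Delta_{k+1}|\mathcal F_k\}&\le(1-2\gamma_k\nu)\Delta_k+2\gamma_k\beta\sqrt{\Delta_k/k}+\gamma_k^2G^2+2D\sigma_k^2\\&\le(1-\gamma_k\nu)\Delta_k+\frac{\gamma_k\beta^2}{\nu k}+\gamma_k^2G^2+2D\sigma_k^2.\end{aligned}\tag{5}$$
The last expression equals $(1-2/k)\Delta_k+A/k^2$. Since $\Delta_{k_0}\le R^2$, (4) follows by induction from
$$1-\frac2k\le\frac{k^2}{(k+1)^2},\qquad\frac{1-2/k}{k-1}+\frac1{k^2}\le\frac1k .$$
Also, $U_k=\Delta_k+A/(k-1)$ is a nonnegative supermartingale with $\mathrm EU_k=O(1/k)$. Hence $U_k\to0$ almost surely.

**Step 2. Duration of the steps.** Let $T_k$ be the length of the moving phase of step $k$. Given the probing phase, $T_k$ is geometric with parameter $p=p_{\sigma_k}(\mu(k)-\gamma_km(k))$, so its fourth moment is at most $24/p^4$. Let $p_*=\min_Cp_{\sigma_{k_0}}>0$. Assertions 1 and 3 of Lemma 2 with $q=1$ give
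$$1/p\le p_*^{-2}\exp\big(\|m(k)\|^2/(\omega G)^2\big).$$
Since $\omega\ge2$, Lemma 5 yields $\mathrm E\{T_k^4|\mathcal F_k\}\le c_1^4$ for a constant $c_1$.

Let $K$ be the step that contains round $t$. For large $t$, let $k\ge k_0$ be the largest integer with $(2+c_1)k+\tau k^2\le t/2$. Then $1/k=O(1/t)$ if $s=0$, and $1/k=O(1/\sqrt t)$ if $s>0$. The probing phases before step $k$ take at most $2k+\tau k^2$ rounds. Therefore, $K<k$ implies
$$\sum_{j=k_0}^{k-1}\big(T_j-\mathrm E\{T_j|\mathcal F_j\}\big)\ge\frac t2 .$$
By Burkholder's inequality, this martingale has fourth moment $O(k^2)$. Hence $\Pr\{K<k\}=O(t^{-2})$.

**Step 3. The event $K<k$.** We have
$$\|a(t)-a^*\|\le2R+\sup_j\gamma_j\|m(j)\|+\sigma_{k_0}\|\xi(t)\|.$$
The right side has a bounded fourth moment, because $\sum_j\gamma_j^4\,\mathrm E\|m(j)\|^4<\infty$. By the Cauchy–Schwarz inequality, the event $K<k$ contributes $O(1/t)$ to $\mathrm E\|a(t)-a^*\|^2$.

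**Step 4. The event $K\ge k$.** The index $K+1$ is a bounded stopping time for $(\mathcal F_j)$. Thus
$$\mathrm E\{\Delta_{K+1}\mathbf 1_{K\ge k}\}\le\mathrm EU_{\max\{K+1,k\}}\le\mathrm EU_k=O(1/k).$$
Lemma 1 with $z=\mu(j)$ gives $\mathrm E\|\mu(j+1)-\mu(j)\|^2\le A/j^2$. Summing over $j\ge k$, we get
$$\mathrm E\{\|\mu(K+1)-\mu(K)\|^2\mathbf 1_{K\ge k}\}=O(1/k).$$
On the event $K\ge k$, a probing round satisfies $\|a(t)-\mu(K)\|^2\le4R^2/k$, and a moving round satisfies
$$\|a(t)-\mu(K)\|^2\le2\sum_{j\ge k}\gamma_j^2\|m(j)\|^2+2\sigma_k^2\|\xi(t)\|^2 .$$
The right side has expectation $O(1/k)$. Together with Step 3, these estimates prove the rates.

Finally, step $j$ lasts at least $2\tau j$ rounds. For $s>0$ this gives a deterministic bound $K=O(\sqrt t)$. The claim on vetoes follows from $\mathrm ET_j\le c_1$. ∎

The exponent under noise cannot be improved. This is known from derivative-free optimization (see [19]), and Appendix D gives a short proof for our setting.

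**Proposition 1.** Let $N=D=1$, $C=[-1,1]$, $\nu=1$, and $L=L_0=3$. Let the noise be Gaussian with variance $s^2>0$. For every $t\ge s^2/4$ and every algorithm that outputs $\hat a$ after at most $t$ rounds, some game satisfying Assumptions 1–3 has $\mathrm E|\hat a-a^*|^2\ge s/(40\sqrt t)$.

The constant $c_1$ in Step 2 can be exponential in $D$. The next theorem removes this dependence from the expected running time. It uses nothing about the steps except their size.

**Theorem 2.** Let Assumption 1 hold, $\theta\in(0,1]$, and
$$q=D\log\frac{250\kappa D}\theta,\qquad\omega\ge\frac{4000\kappa q}\theta .$$
Start from $\mu(k_0)=a_0$. In (2), replace $-\gamma_km(k)$ by any random vector $v(k)$ that is determined before the moving phase. Suppose that the $\sigma_k$ are deterministic and that, for all $k\ge k_0$,
$$\mathrm E\big\{e^{\omega^2\|v(k)\|^2/\sigma_k^2}\big|\mathcal F_k\big\}\le e,\qquad1\le\frac{\sigma_k}{\sigma_{k+1}}\le1+\frac1{\omega^4},\qquad\sigma_{k_0}\le\frac r\omega.\tag{6}$$
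Then the number $V_k$ of vetoes in step $k$ satisfies $\mathrm EV_k\le\theta$ for every $k\ge k_0$.

*Proof.* We compare the last few steps with a walk that has no drift. The window must be long enough for Lemma 4, but short enough for the drift to change the law only slightly.

**Step 1. Choice of the window.** Put $\eta=\theta/50$ and $z=5\kappa D/\eta\ge250$, so that $q=D\log z$. Let $\alpha=1+1/q$ and $n=\lceil224\kappa^2q/\eta^2\rceil$. Since $n\le225\kappa^2q/\eta^2$ and $\omega\ge80\kappa q/\eta$, we have
$$n\le9z^2\log z\le z^3,\qquad\omega^2\ge24nq,\qquad e^{-q}\le\eta.\tag{7}$$
Fix $k$ and set
$$\ell=\min\{n+1,k-k_0\},\quad\sigma=\sigma_{k-\ell},\quad P=P_\sigma,\quad F=\frac1{p_\sigma}-1 .$$
As $\sigma\le r/\omega\le R/\sqrt D$, Lemma 2 gives $1+F\le e^q$ on $C$. Consequently, on $C$,
$$F^\alpha\le eF,\qquad(1+F)^\alpha\le1+2eF.\tag{8}$$

**Step 2. The walk without drift.** We claim that
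$$P^\ell F(\mu(k-\ell))\le\eta.\tag{9}$$
If $\ell=n+1$, we apply Lemma 4. By (7), $D\log n\le3q$, so
$$1-\frac1Z\le\kappa\sqrt{\frac{14q}n}+\frac D{2\omega}\le\frac\eta2 .$$
Hence $Z-1\le\eta$, which is (9).

If $\ell\le n$, then $\mu(k-\ell)=a_0$. Generate the walk $X_0=a_0,X_1,\dots$ with kernel $P$ by rejection. Then $P^\ell F(a_0)\le e^q\,\mathrm E\{1-p_\sigma(X_\ell)\}$. The last expectation is at most the probability of a rejection within $n+1$ steps. Until its first rejection, the walk is an unconditioned Gaussian walk $a_0+S_j$. A rejection therefore requires $\max_{j\le n+1}\|S_j\|>r$. Doob's inequality for the submartingale $\exp\big(\|S_j\|^2/(4(n+1)\sigma^2)\big)$ gives
$$P^\ell F(a_0)\le e^q\,2^{D/2}e^{-\omega^2/(8n)}\le e^{-q}\le\eta .$$

**Step 3. Restoring the drift.** By (6) and Jensen's inequality,
$$\mathrm E\big\{e^{q\|v(j)\|^2/\sigma_j^2}\big|\mathcal F_j\big\}\le e^{q/\omega^2}.\tag{10}$$
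For $k-\ell\le j<k$ we also have $1\le\sigma/\sigma_j\le e^{\ell/\omega^4}$. Assertions 4 and 1 of Lemma 2 thus give, for every $g\ge0$,
$$\mathrm E\{g(\mu(j+1))^{1/\alpha}|\mathcal F_j\}\le e^{q/\omega^2+D\ell/\omega^4}\,\big(Pg(\mu(j))\big)^{1/\alpha}.$$
Apply this for $j=k-1,\dots,k-\ell$ with $g=P^{k-1-j}(F^\alpha)$. By (7), $\ell q/\omega^2\le1/12$ and $D\ell^2/\omega^4\le1/144$. Using (8) and (9), we obtain
$$\mathrm EF(\mu(k))\le e^{0.1}(e\eta)^{1/\alpha}\le e^{2.1}\eta,$$
where the last inequality holds because $\eta^{-1/(q+1)}\le e$.

**Step 4. The current step.** We have $1+\mathrm EV_k=\mathrm E\{1/p_{\sigma_k}(\mu(k)+v(k))\}$. By assertions 3 and 1 of Lemma 2, (10), and (8),
$$1+\mathrm EV_k\le e^{q/\omega^2}\,\mathrm E\{(1+F(\mu(k)))^\alpha\}\le(1+\eta)(1+45\eta)\le1+\theta .$$
Here we used $q/\omega^2\le1/(24n)\le\eta/24$. ∎

**Corollary 1.** In Theorem 1, take $\omega=4000\kappa q/\theta$, with $\theta$ and $q$ as in Theorem 2, and $k_0=\lceil\max\{\omega^4,2\omega^2G/(\nu r)\}\rceil$. For $\varepsilon>0$, let
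$$k=\Big\lceil\max\big\{k_0,\ 1+2A/\varepsilon,\ k_0R\sqrt{2/\varepsilon}\big\}\Big\rceil .$$
Then the feasible action $\mu(k)$ satisfies $\mathrm E\|\mu(k)-a^*\|^2\le\varepsilon$. In expectation, it is reached after at most $(2+\theta)k+\tau k^2$ rounds, of which at most $\theta k$ are vetoed. With an absolute implied constant,
$$A=O\left(\frac{NL^2R^2+\kappa^2q^2D^3L_0^2/\theta^2}{\nu^2}\right).$$

*Proof.* Lemma 5 and the choice of $k_0$ give (6). Combine (4) with Theorem 2 and the count of probing rounds in the proof of Theorem 1. ∎

Strong monotonicity is needed only for the rate. The next result uses Tikhonov regularization, as in [1], [10].

**Corollary 2.** Let Assumptions 1, 2 and 4 hold, and let $M$ be monotone on $C$. In (2), replace $m(k)$ by $m(k)+\lambda_k(\mu(k)-a_0)$, and choose
$$\lambda_k=k^{-1/5},\qquad\gamma_k=k^{-3/5},\qquad\sigma_k=\omega(G+R)\gamma_k .$$
Then $\mu(k)$ converges in mean square to the v-GNE nearest to $a_0$. For $\omega$ as in Theorem 2 and $k_0$ large enough, $\mathrm EV_k\le\theta$ for all $k$.

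*Proof.* Let $z_k$ solve the variational inequality on $C$ for the mapping $M+\lambda_k(\cdot-a_0)$. The points $z_k$ converge to the v-GNE nearest to $a_0$ [20, Sec. 12.2]. Adding the inequalities for $z_k$ and $z_{k+1}$ gives
$$\|z_{k+1}-z_k\|\le R(\lambda_k-\lambda_{k+1})/\lambda_k=O(1/k).$$
By convexity, the modified estimate satisfies the moment bound of Lemma 5 with $G+R$ in place of $G$. This gives (6) for large $k_0$. It also gives (5) with $z_k,\lambda_k,G+R$ in place of $a^*,\nu,G$. Hence $x_k=\mathrm E\|\mu(k)-z_k\|^2$ satisfies
$$\begin{aligned}x_{k+1}&\le\big(1+\tfrac12k^{-4/5}\big)\big[(1-k^{-4/5})x_k+O(k^{-6/5})\big]+(1+2k^{4/5})\,O(k^{-2})\\&\le\big(1-\tfrac12k^{-4/5}\big)x_k+O(k^{-6/5}).\end{aligned}$$
Chung's lemma (Appendix E) yields $x_k=O(k^{-2/5})$. ∎

**Remark 2.** The authors of [1] contrast their exponent $4/7$ with the rate $O(1/t)$ for uncoupled constraints. Theorem 1 attains the latter rate for every convex body, with one bit in place of the constraint values. We do not claim that $O(1/t)$ is optimal among all algorithms with exact payoffs.

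## V. Examples

The following examples show analytically why the sampling variance matters.

*Selection of the equilibrium.* Take the game from [1], with $J^1=\frac32(a^1)^2+a^1a^2$ and $J^2=\frac12(a^2)^2-a^1a^2$. Let $a_0=[1,1]$ and $C=\{a^1+a^2\ge1\}\cap\mathbb B(a_0,3)$. On the line $a^1+a^2=1$ we have $M=[1+2a^1,\,1-2a^1]$, so every point of this line with $|a^1|\le1/2$ is a GNE. Since $M^1+M^2=2$ on the line, an exact gradient step from any of its points is vetoed. Without noise, all these points are traps. With the noise of Theorem 1, play converges to the v-GNE $[0,1]$.

*Too little noise.* Take the orthant $\mathbb R^D_+$, which is the tangent cone at a vertex of a cube, a body with $\kappa=\sqrt D$. Let $\sigma=1$, and let the drift be $-w$ in every coordinate, where $w=1/(\omega\sqrt D)$. The drift then has norm $\sigma/\omega$. The coordinates of the iterates evolve independently. By detailed balance, each has a stationary density proportional to $e^{-2wx}\Phi(x-w)$, where $\Phi$ is the standard normal distribution function. In stationarity, the expected length of a moving phase is
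$$\left(\frac{\int_0^\infty e^{-2wx}\,dx}{\int_0^\infty e^{-2wx}\Phi(x-w)\,dx}\right)^D=(2\Phi(-w))^{-D}\ge\exp\left(\sqrt{\frac2\pi}\,\frac{\sqrt D}\omega\right).$$
The equality follows by integration by parts, and the inequality from log-concavity of $\Phi$. In this model, keeping the expected number of vetoes below $\theta$ requires $\omega$ of order at least $\kappa/\theta$. The condition in Theorem 2 is larger by a factor of order $q$.

## VI. Conclusion

A public veto is enough for players to learn the v-GNE of a strongly monotone game on an unknown convex body. Under noisy payoffs they attain the minimax rate of a single player who knows the constraint, and the complexity is polynomial. It remains open whether the factor $q$ in Theorem 2 can be removed. Another open question is whether a similar rule works when each player observes the veto through her own noisy channel.

## Appendix

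Throughout, $\mathbf n$ is the outer unit normal of $C$, defined almost everywhere on $\partial C$.

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By the divergence theorem and convexity of $C$,
$$\int_C\Big(D-\frac{\langle x-z,x-y\rangle}{\sigma^2}\Big)\varphi_\sigma(x-y)\,dx=\int_{\partial C}\langle x-z,\mathbf n\rangle\,\varphi_\sigma(x-y)\,dS\ge0 .$$
Thus $\mathrm E\langle Y-z,Y-y\rangle\le D\sigma^2$. The claim follows from the identity
$$\|Y-z\|^2=\|y-z\|^2+2\langle Y-z,Y-y\rangle-\|Y-y\|^2.\qquad∎$$

*Proof of Lemma 2.* 1) By convexity, $x+\sigma\xi\in C$ implies $x+\sigma'\xi\in C$. Also, $\varphi_{\sigma'}\le(\sigma/\sigma')^D\varphi_\sigma$.

2) Let $\lambda=\sigma\sqrt D/R\le1$. The set $C$ contains $\mathbb B(x+\lambda(a_0-x),\lambda r)$. Hence $p_\sigma(x)\ge\Pr\{\xi\in\mathbb B(w,\sqrt D/\kappa)\}$ for some $w$ with $\|w\|\le\sqrt D$. By symmetry of the ball, scaling, and Markov's inequality,
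$$p_\sigma(x)\ge e^{-D/2}\Pr\{\|\xi\|\le\sqrt D/\kappa\}\ge\frac{\Pr\{\|\xi\|^2\le2D\}}{(\sqrt{2e}\,\kappa)^D}\ge(5\kappa)^{-D}.$$

3) Hölder's inequality for the Gaussian likelihood ratio, with exponents $\alpha$ and $q+1$, gives
$$p_\sigma(y)\le p_\sigma(y+v)^{1/\alpha}e^{q\|v\|^2/(2\sigma^2)}.$$
Raise this to the power $\alpha\le2$.

4) Let $Y\sim\mathcal N_C(y,\sigma)$, so that $\mathrm EY-y=\sigma^2\nabla\log p_\sigma(y)$. The function $p_\sigma$ is log-concave, being a convolution of log-concave functions [21]. Therefore, for all $w\in\mathbb R^D$,
$$\mathrm Ee^{\langle w,Y-\mathrm EY\rangle}=e^{\sigma^2\|w\|^2/2}\,\frac{p_\sigma(y+\sigma^2w)}{p_\sigma(y)}\,e^{-\sigma^2\langle w,\nabla\log p_\sigma(y)\rangle}\le e^{\sigma^2\|w\|^2/2}.\tag{11}$$
The density of $\mathcal N_C(y+v,\sigma)$ with respect to $\mathcal N_C(y,\sigma)$ is $e^{\langle v,Y\rangle/\sigma^2}/\mathrm Ee^{\langle v,Y\rangle/\sigma^2}$. By Jensen's inequality, it is at most $e^{\langle v,Y-\mathrm EY\rangle/\sigma^2}$. By (11), its $L^{q+1}$ norm is at most $e^{(q+1)\|v\|^2/(2\sigma^2)}\le e^{q\|v\|^2/\sigma^2}$. Hölder's inequality completes the proof. ∎

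### B. Proofs of Lemmas 3 and 4

Write $P=P_\sigma$ and $p=p_\sigma$.

*Proof of Lemma 3.* We first show that $\mathcal N_C(y,\sigma)$ and $\mathcal N_C(y',\sigma)$ have a coupling with $\|Y-Y'\|\le\|y-y'\|$ almost surely. This is a special case of a result in [18], and we recall the argument. Consider
$$dX=-\big[(X-y)/\sigma^2+\lambda\nabla\operatorname{dist}^2(X,C)\big]dt+\sqrt2\,dW,$$
and define $X'$ with $y'$ in place of $y$, using the same Brownian motion and initial point. Since $\operatorname{dist}^2(\cdot,C)$ is convex,
$$\frac{\sigma^2}2\frac d{dt}\|X-X'\|^2\le\|X-X'\|\big(\|y-y'\|-\|X-X'\|\big).$$
Thus $\|X-X'\|\le\|y-y'\|$ at all times. As $t\to\infty$ and then $\lambda\to\infty$, the marginals converge to the two conditioned Gaussians. A weak limit point of the joint laws is the required coupling. Letting $y'\to y$, we obtain for smooth $g$
$$\|\nabla Pg\|\le P\|\nabla g\|.\tag{12}$$

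Next, let $g>0$ and $\operatorname{Ent}(g)=P(g\log g)-Pg\log Pg$. Differentiation gives $\sigma^2\nabla Pg(y)=\mathrm E\{g(Y)(Y-\mathrm EY)\}$. By the Gibbs variational inequality and (11),
$$\sigma^2\langle w,\nabla Pg\rangle\le\operatorname{Ent}(g)+\frac{\sigma^2\|w\|^2}2Pg .$$
The choice $w=\nabla Pg/Pg$ yields $\operatorname{Ent}(g)\ge\sigma^2\|\nabla Pg\|^2/(2Pg)$. We now telescope, and then use the Cauchy–Schwarz inequality and (12):
$$\begin{aligned}P^n(f\log f)-h\log h&=\sum_{j=0}^{n-1}P^j\operatorname{Ent}(P^{n-1-j}f)\ge\frac{\sigma^2}2\sum_{j=0}^{n-1}P^j\frac{\|\nabla P^{n-j}f\|^2}{P^{n-j}f}\\&\ge\frac{\sigma^2}2\sum_{j=0}^{n-1}\frac{(P^j\|\nabla P^{n-j}f\|)^2}{h}\ge\frac{n\sigma^2}2\,\frac{\|\nabla h\|^2}h .\end{aligned}$$
The left side is at most $h\log(H/h)$. ∎

*Proof of Lemma 4.* By Lemma 2, $p\ge e^{-q}$ on $C$. After one step from $x$, the walk has density $fp$ on $C$, where
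$$f(y)=\frac{\varphi_\sigma(y-x)}{p(x)p(y)}\le H:=(2\pi\sigma^2)^{-D/2}e^{2q}\quad\text{for }y\in C .$$
Since $\varphi_\sigma$ is symmetric, one step maps a density $gp$ to $(Pg)p$. After $n+1$ steps, the density is therefore $hp$ with $h=P^nf$. In particular,
$$\int_Chp=1,\qquad\int_Ch=Z\ge1 .$$

*Reduction to the gradient.* Let $\bar h=h\mathbf 1_C$. Integration along lines parallel to $v$ gives
$$\|\bar h(\cdot+v)-\bar h\|_{L^1}\le\int_C|\langle v,\nabla h\rangle|+\int_{\partial C}h\,|\langle v,\mathbf n\rangle| .$$
Since $\bar h$ and its translates have the same integral, it follows that
$$Z-1=\int_Ch(1-p)\le\mathrm E\int\big(\bar h(y)-\bar h(y+\sigma\xi)\big)_+dy\le\frac\sigma2\Big(\int_C\|\nabla h\|+\int_{\partial C}h\Big).$$
On $\partial C$ we have $\langle y-a_0,\mathbf n\rangle\ge r$. The divergence theorem for the field $h(y)(y-a_0)$ gives $r\int_{\partial C}h\le DZ+R\int_C\|\nabla h\|$. Hence
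$$Z-1\le\sigma\kappa\int_C\|\nabla h\|+\frac{\sigma DZ}{2r}.\tag{13}$$
By Lemma 3 and Jensen's inequality,
$$\sigma\int_C\|\nabla h\|\le Z\sqrt{\frac{2Q}n},\qquad Q:=\int_C\frac hZ\log\frac Hh.\tag{14}$$

*Bound on $Q$.* Since $1/p\le e^q$, we have $h(y)\le e^{(n+2)q}\varphi_{\sigma\sqrt{n+1}}(y-x)$ on $C$. Let $Y$ have density $h/Z$ on $C$. By Jensen's inequality,
$$\frac{\mathrm E\|Y-x\|^2}{4(n+1)\sigma^2}\le\log\mathrm E\exp\frac{\|Y-x\|^2}{4(n+1)\sigma^2}\le(n+2)q+\frac D2\log2\le(n+3)q .$$
Thus $\mathrm E\|Y-x\|^2\le32n^2q\sigma^2$. A Gaussian maximizes differential entropy for a given second moment, so the entropy of $Y$ is at most $\frac D2\log(2\pi e\cdot32n^2q\sigma^2/D)$. The number $Q$ equals this entropy plus $\log(H/Z)$. Using $Z\ge1$ and $q\ge D\log5$, we get
$$Q\le2q+D\log n+\frac D2\log(32e)+\frac D2\log\frac qD\le4q+D\log n .$$
Substituting this into (14) and (13) proves the lemma. ∎

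### C. Proof of Lemma 5

All expectations are conditional on $\mathcal F_k$. The noise has mean zero. By symmetry of $u_j$ and the divergence theorem in the block $a^i$,
$$\mathrm E\,m^i(k)=\mathrm E\,M^i\big(c^i+\delta_kw^i,\ c^{-i}+\delta_ku_1^{-i}\big),$$
where $w^i$ is uniform in the ball of radius $\sqrt{d_i}$. The argument of $M^i$ lies in $C$, within distance $\rho_kr$ of $c$. Moreover, $\|c-\mu(k)\|\le\rho_kR$. This proves the first claim.

Write $m(k)=\bar m+\chi$, where $\bar m$ is the estimate without noise. Since $\|u_j\|=\sqrt D$, we have $\|\bar m^i\|\le L_0\sqrt{Dd_i}$, and so $\|\bar m\|\le L_0D$.

New draws are independent of the past, so we may condition on all directions of the step. Assumption 4 then gives $\mathrm Ee^{\langle g,\chi^i\rangle}\le e^{g^\top\Sigma_ig/2}$ for all $g\in\mathbb R^{d_i}$, where
$$\Sigma_i=\frac{s^2}{2\delta_k^2b_k^2}\sum_ju_j^i(u_j^i)^\top,\qquad\operatorname{tr}\Sigma_i\le\frac{d_iDL_0^2}2 .$$
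Average this inequality over $g=\sqrt{2\lambda}\,\xi$ with $\lambda=1/(2d_iDL_0^2)$. This yields
$$\mathrm Ee^{\lambda\|\chi^i\|^2}\le\det(I-2\lambda\Sigma_i)^{-1/2}\le(1-2\lambda\operatorname{tr}\Sigma_i)^{-1/2}\le\sqrt2 .$$
Convexity, with the weights $d_i/D$, gives $\mathrm E\exp\big(\|\chi\|^2/(2D^2L_0^2)\big)\le\sqrt2$. Finally,
$$\frac{\|m(k)\|^2}{G^2}\le\frac12+\frac{\|\chi\|^2}{2D^2L_0^2},$$
and $\sqrt{2e}\le e$. ∎

### D. Proof of Proposition 1

Let $h>0$ satisfy $h^2=s/(2\sqrt t)\le1$, and let $J_\pm(a)=a^2\pm h^2\sin(a/h)$. Then $1\le J_\pm''\le3$ and $|J_\pm'|\le3$ on $C$. The minimizers are $\mp ch$, where $2c=\cos c$, so that $c>0.45$.

Since $|J_+-J_-|\le2h^2$, the Kullback–Leibler divergence between the two laws of the history is at most $2th^4/s^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\Pr_+\{\hat a\ge0\}+\Pr_-\{\hat a<0\}\ge1/2$. In one of the two games, the mean squared error is therefore at least $c^2h^2/4\ge s/(40\sqrt t)$. ∎

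### E. Chung's Lemma

**Lemma 6** ([22, Lemma 4]). Let $x_k\ge0$ satisfy $x_{k+1}\le(1-ck^{-a})x_k+c'k^{-b}$ for all large $k$, where $0<a<1$, $b>a$, and $c,c'>0$. Then $x_k=O(k^{a-b})$.
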